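# Optimal Certification of Smoothed Classifiers without Divergence Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The f-divergence framework of Dvijotham et al. (2020) certifies a smoothed classifier from the distribution of its scores under noise. Its main theorem is exact for a relaxation of the set of perturbed distributions. We show that this relaxation can lose a quarter of the score range for every choice of divergences, and that a quarter is the worst case. We then remove the relaxation. For every product or finite-state Markov smoothing measure and every $\ell_p$ budget, we compute a sound certificate within $\eta$ of the best one that the score distribution permits. No worst-case perturbation needs to be known. For product measures the time is almost linear in the instance size and exponential, up to logarithmic factors in the exponent, in $\min\{\sqrt{\log(1/\alpha)/\eta},\,1/\eta\}$, where $\alpha$ is the smallest tail probability used. Under the Exponential Time Hypothesis, both branches of this exponent are essentially optimal.

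## 1 Introduction

A classifier is certifiably robust at an input $x$ if no allowed perturbation of $x$ changes its prediction. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) obtains such guarantees for black-box models by averaging them over a noise distribution $\mu(x)$. Certification then asks for a lower bound on $\mathrm E_\nu[\phi]$, where $\phi$ is a score and $\nu$ ranges over the set $\mathcal D$ of noise distributions at perturbed inputs.

Dvijotham et al. (2020), cited below as D20, enclose $\mathcal D$ in an intersection $\mathcal D_{\mathcal F}$ of f-divergence balls around $\rho=\mu(x)$. Their Theorem 1 states that

$$\min_{\nu\in\mathcal D_{\mathcal F}}\mathrm E_\nu[\phi]=\max_{\lambda\ge0,\,\kappa}\ \kappa-\sum_i\lambda_i\epsilon_i-\mathrm E_\rho\big[f_\lambda^*(\kappa-\phi)\big].\tag{1}$$

The right side uses only the law of $\phi$ under $\rho$. This leaves two questions: how much is lost by passing from $\mathcal D$ to $\mathcal D_{\mathcal F}$, and can the loss be avoided efficiently? Existing tight certificates avoid it by identifying a worst perturbation through symmetry or enumeration. For general noise there are exponentially many candidates, and the worst one depends on the classifier.

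**Contributions.**

1. We solve the unrelaxed problem to any accuracy $\eta$ for all product and finite-state Markov smoothing measures (Theorem 2). One precomputed table, whose number of entries does not depend on the dimension, serves all classifiers and all radii.
2. We show that the worst-case loss of Eq. 1, with the best divergences, is exactly $1/4$ (Proposition 4). Theorem 2 replaces this by $\eta$.
3. We prove a matching lower bound on the exponent of the running time, jointly in the accuracy and the tail probability (Theorem 5).

## 2 Black-box certification from the score distribution

### 2.1 The optimal certificate

A *specification* is a possibly randomized function $\phi$ of the noisy input, rescaled to take values in $[0,1]$. A *profile* is a nonincreasing right-continuous function $S:[0,1)\to[0,1]$. We say that $\phi$ *conforms* to $S$ if $\rho(\phi>\tau)\ge S(\tau)$ for all $\tau$.

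**Definition 2.1.** The optimal certificate is
$$V(S,\mathcal D)=\inf\{\mathrm E_\nu[\phi]:\ \nu\in\mathcal D,\ \phi\text{ conforms to }S\}.$$

In the full-information setting of D20, $S$ is the survival function of $\phi$. In their information-limited setting, $S$ equals $1-\theta_b$ on $[0,\frac12)$ and $\theta_a$ on $[\frac12,1)$.

Let $p,q$ be densities of $\rho,\nu$ with respect to a common measure. Define
$$T_\nu(\theta)=\min\Big\{\int\psi\,d\nu:\ 0\le\psi\le1,\ \int\psi\,d\rho\ge\theta\Big\},\qquad A_\nu(\beta)=\int\min(q,\beta p).$$
Up to reflection, $T_\nu$ is the trade-off function of Dong et al. (2022). The function $A_\nu$ encodes the hockey-stick divergences. It is concave and nondecreasing, with $0\le A_\nu(\beta)\le\min(1,\beta)$.

**Lemma 1.** For $\theta<1$,
$$T_\nu(\theta)=\max_{\beta\ge0}\,[A_\nu(\beta)-\beta(1-\theta)],\tag{2}$$
and the maximum is attained at some $\beta\le1/(1-\theta)$. Moreover,
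$$V(S,\mathcal D)=\inf_{\nu\in\mathcal D}\int_0^1T_\nu(S(\tau))\,d\tau.\tag{3}$$
For each $\nu$, the integral equals $\mathrm E_\nu[\phi]$ for some $\phi$ whose survival function under $\rho$ is exactly $S$.

This is a standard consequence of the Neyman–Pearson lemma, and Kumar et al. (2020) treat the Gaussian case. It shows that no sound certificate based on the law of $\phi$ under $\rho$, including Eq. 1, exceeds $V$. The difficulty is the nonconvex infimum in Eq. 3.

### 2.2 Smoothing measures and perturbations

Coordinate $i\in\{1,\dots,d\}$ of the perturbed input lies in a finite set $\mathcal A_i\ni x_i$. Put $\mathcal A=\prod_i\mathcal A_i$ and $N=\sum_i|\mathcal A_i|$. The cost of $x'\in\mathcal A$ is the sum, or the maximum, of arbitrary nonnegative coordinate costs that vanish at $x_i$. Let
$$\mathcal D_\epsilon=\{\mu(x'):x'\in\mathcal A,\ \mathrm{cost}(x')\le\epsilon\}.$$
This covers weighted $\ell_p$ budgets for all $p\in[0,\infty]$. Continuous perturbations are treated in Corollary 3. We abbreviate $T_{\mu(z)}$ to $T_z$.

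**Product measures.** Here $\mu(x')=\bigotimes_i\mu_i(x_i')$ with arbitrary factors. We assume access to the single-coordinate integrals $\int p_i^{1-s}q_i^s$ for complex $s$ with $0<\operatorname{Re}s<1$. For discrete noise these are finite sums.

**Markov measures.** Here $\mu(x')$ is a Markov chain of length $d$ on $k$ states. Its initial law depends on $x'_1$, and its $i$th transition matrix depends on $(x'_{i-1},x'_i)$. The correlated noise in Appendix A.10 of D20 has this form.

Each integral evaluation and arithmetic operation counts as one step. Logarithmically many bits of precision suffice.

## 3 The certification procedure

For $\eta\in(0,\frac12]$ and $\alpha\in(0,e^{-2}]$, put
$$\Lambda=\log\frac1\alpha,\qquad R=\log\frac\Lambda\eta,\qquad\omega=\min\Big\{\sqrt{\frac\Lambda\eta},\ \frac1\eta\Big\}.$$

**Theorem 2 (Optimal full-information certification).** Let $\mu$ be a product or Markov measure. A deterministic algorithm computes a set $Z\subseteq\mathcal A$ with $|Z|\le2^{O(R^6\omega)}$, and piecewise linear functions $G_z$ for $z\in Z$, such that on $[0,1-\alpha]$:

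(i) for every $x'\in\mathcal A$, some $z\in Z$ has $\mathrm{cost}(z)\le\mathrm{cost}(x')$ and $G_z\le T_{x'}$;

(ii) every $z\in Z$ has $G_z\ge T_z-\eta$.

Consequently, for every $\epsilon\ge0$ and every profile $S\le1-\alpha$, the number
$$\widehat V=\min_{z\in Z,\ \mathrm{cost}(z)\le\epsilon}\ \int_0^1G_z(S(\tau))\,d\tau\tag{4}$$
satisfies
$$V(S,\mathcal D_\epsilon)-\eta\le\widehat V\le V(S,\mathcal D_\epsilon).$$
For product measures the running time is $Nd^{\xi}\,2^{O_\xi(R^6\omega)}$ for every fixed $\xi>0$. For Markov measures it is $N^2(dk\Lambda/\eta)^{O(kR^5\omega)}$.

The minimizer in Eq. 4 also witnesses tightness. It is an allowed perturbation at which some conforming specification has mean at most $\widehat V+\eta$.

The proof is in Appendices A.2–A.5. It uses Rényi integrals of complex order, which factor over coordinates. The main step, Lemma 7, holds for arbitrary measures. For each $\nu$ it finds about $\omega$ orders such that any $\nu'$ matching $\nu$ at those orders satisfies $T_{\nu'}\le T_\nu+O(\eta)$. This one-sided bound is enough, because a cheaper perturbation may replace $x'$ whenever it is nearly as harmful.

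**Algorithm 1** Certification without relaxation

```
Offline
1: For each frequency set Γ allowed by Lemma 7, compute Z_Γ (Lemma 8).
2: Let Z be the union of the Z_Γ. Compute G_z for z in Z (Appendix A.5).
Online
3: Obtain a profile S ≤ 1 − α to which φ conforms.
4: Return CERTIFIED if Eq. 4 exceeds the decision threshold.
```

**Corollary 3.**

(a) *Arbitrary specifications.* Suppose $\mathrm{KL}(\nu\|\rho)\le\Delta$ on $\mathcal D_\epsilon$, and take $\Lambda=(\Delta+1)/\eta$. For every profile $S$, Eq. 4 applied to $\min(S,1-\alpha)$ lies in $[V-2\eta,V]$, where $V=V(S,\mathcal D_\epsilon)$. Here $\omega=1/\eta$, so $\Delta$ enters the exponent only through its logarithm.

(b) *Sampled scores.* Let $\widehat S$ be the empirical survival function of $n$ independent scores, and let $\kappa=\sqrt{\log(2/\zeta)/(2n)}$. With probability at least $1-\zeta$, $\phi$ conforms to $(\widehat S-\kappa)_+$. Theorem 2 applies to this profile with $\alpha=\min(\kappa,e^{-2})$.

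(c) *Continuous perturbations.* Suppose the noise is additive, with independent coordinates whose densities have total variation at most $B$. Consider an $\ell_p$ ball of radius $\epsilon$ with $0<p\le\infty$, possibly intersected with a box containing $x$. Theorem 2 with $N=O(d+d^2B\epsilon/\eta)$ gives a sound certificate within $2\eta$ of optimal.

## 4 Theoretical analysis

### 4.1 The exact loss of divergence relaxations

As in D20, assume in this subsection that all perturbed distributions are absolutely continuous with respect to $\rho$.

**Proposition 4.** Let $S$ be the survival function of $\phi$ under $\rho$.

(a) There is a single f-divergence ball containing $\mathcal D$ for which Eq. 1 is at least $V(S,\mathcal D)-\frac14$.

(b) Let $0<b\le a\le\frac12$. There are a three-element set $\mathcal D$ and a binary $\phi$ with $V(S,\mathcal D)=(1-a)(1-ab)$, such that Eq. 1 is at most $1-\frac32a+\frac12b$ for every $\mathcal D_{\mathcal F}\supseteq\mathcal D$.

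With $a=\frac12$ and $b\to0$, the loss tends to $\frac14$. The example is a product measure with $d=1$, so Theorem 2 applies to it.

With $a=0.45$ and $b=0.01$, the optimal certificate exceeds $0.54$, while every relaxation gives at most $0.33$. The majority vote is therefore certifiable, but no family of divergences certifies it. In particular, Theorem 4 of D20, which asserts that two hockey-stick divergences are always tight, needs a further hypothesis. Its proof exchanges a minimum over $\nu$ with a maximum over multipliers. The exchange is valid when one perturbation maximizes all hockey-stick divergences, so their Gaussian corollary is unaffected.

### 4.2 Optimality of the running time

If $\Lambda=O(\eta^{-\kappa})$ with $0\le\kappa\le1$, the exponent in Theorem 2 is $\eta^{-(1+\kappa)/2}$ up to logarithms. The next result shows that this power cannot be lowered. The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no subexponential-time algorithm.

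**Theorem 5.** Assume ETH. For every rational $\kappa\in[0,1]$ there is a constant $C$ with the following property. For no $\gamma\in(0,\frac12)$ can $V$ be approximated within $\eta$ in time
$$L^{O(\eta^{-(1+\kappa)/2+\gamma})}$$
on all instances of bit length $L$ with $S\le1-e^{-\Lambda}$ and $\Lambda\le C\eta^{-\kappa}$. This holds already for product measures on finite alphabets, $\ell_\infty$ perturbations and binary specifications.

The reduction also rules out time polynomial in $L$ and $1/\eta$ unless P = NP. It uses noise that varies across coordinates, so a particular fixed noise may admit a faster algorithm.

## 5 Connections with prior work

| | Smoothing measure | Perturbations | Uses score distribution | Loss against optimum |
|---|---|---|---|---|
| Cohen et al. (2019) | Gaussian | $\ell_2$ | No | None |
| Lee et al. (2019) | Discrete | $\ell_0$ | No | None |
| Kumar et al. (2020) | Gaussian | $\ell_2$ | Yes | None |
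| Yang et al. (2020) | Many families | Selected norms | No | None in symmetric cases |
| D20 | Arbitrary | Any, given divergence bounds | Yes | Up to $1/4$ |
| Theorem 2 | Any product or Markov | All $\ell_p$ | Yes | Any $\eta>0$ |

Table 1: Loss is measured against the best certificate that uses the same information.

**Yang et al. (2020) and Zhang et al. (2020)** obtain tight certificates when a worst direction can be identified. The strong duality theorem of Zhang et al. explicitly assumes that one perturbation is worst for all multipliers. Theorem 2 needs no such assumption.

**Rose & Oprea (2026)** extend the framework of D20 to poisoning attacks and find worst-case pairs for several noises. They note that Laplace noise under $\ell_2$ needs separate treatment, and they use a relaxation for uniform noise. For test-time perturbations, Corollary 3(c) covers both noises. **Delattre et al. (2026)** certify products of discrete and Gaussian noise, handling the discrete perturbation by symmetry or enumeration.

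**Zhu et al. (2022) and Feng et al. (2024)** compute privacy curves or total variation distance for a given pair of product measures. Our transform is a tilted version of the characteristic function used by Zhu et al. Our problem also requires optimizing over exponentially many pairs.

**Li & Deshpande (2011)** optimize expected utilities by approximating the utility with a short exponential sum and tracking the resulting coefficients. We follow this plan, with list trimming in the style of Ibarra & Kim (1975). **Chen et al. (2026)** combine dyadic decomposition with a random period to estimate threshold probabilities. The observation that hashing nonnegative mass causes only one-sided error comes from the count-min sketch (Cormode & Muthukrishnan, 2005). Our addition is a nonnegative decomposition that controls the whole trade-off curve with about $\omega$ frequencies, together with the matching lower bound.

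**Li et al. (2022)** query the classifier under a second noise distribution. Their certificates use more information than the law of $\phi$ under $\rho$, and our optimality claim does not extend to them.

## 6 Conclusion

For product and finite-state Markov noise, the loss of the f-divergence certificate can be reduced from $1/4$ to any $\eta$, with an essentially optimal exponent in the running time. The result is theoretical: the tables are large, and we report no experiments. Lemma 7 also applies to norm-based measures that do not factor, but we have no efficient search procedure for them.

## A Appendix

### A.1 Proof of Lemma 1

Every feasible $\psi$ and every $\beta\ge0$ satisfy
$$\int\psi q\ \ge\ \beta\theta+\int\psi\,(q-\beta p)\ \ge\ A_\nu(\beta)-\beta(1-\theta).$$
The Neyman–Pearson test and its threshold give equality. The right side vanishes at $\beta=0$ and is negative for $\beta>1/(1-\theta)$. This proves the first claim.

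For conforming $\phi$, we have $\mathrm E_\nu\phi=\int_0^1\nu(\phi>\tau)\,d\tau\ge\int_0^1T_\nu(S(\tau))\,d\tau$. Conversely, let $Y$ be the randomized rank of $q/p$ under $\rho$, with $Y=1$ where $p=0$. Then $Y$ is uniform under $\rho$, and $\{Y<\theta\}$ is an optimal test for every $\theta$. Put $\phi=\sup\{\tau:Y<S(\tau)\}$, with $\sup\emptyset=0$. Right-continuity gives $\{\phi>\tau\}=\{Y<S(\tau)\}$, so equality holds. ∎

### A.2 A Fourier representation

Put $c=1/\Lambda\le\frac12$ and $\delta=e^{-2R}$. Note that $R>1$ and $e^{-R}\le\eta/2$. Implied constants are absolute unless marked otherwise.

Let $\lambda_\nu$ be the image under $\log(q/p)$ of the measure with density $p^cq^{1-c}$ on $\{pq>0\}$. Its mass is at most $1$ by Hölder's inequality. Writing $p^cq^{1-c}$ as $q(p/q)^c$ or as $p(q/p)^{1-c}$ shows that
$$\lambda_\nu(\{|y|>a\})\le2e^{-ca}\qquad(a\ge0).\tag{5}$$
Define
$$M_\nu(t)=\int e^{ity}\lambda_\nu(dy)=\int_{pq>0}p^{c-it}q^{1-c+it}.$$
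By Eq. 5, $M_\nu$ is $2\Lambda$-Lipschitz. Also $M_\nu(-t)=\overline{M_\nu(t)}$.

Let $K(y)=e^{cy}\min(1,e^{-y})$. This function is $1$-Lipschitz and at most $e^{-c|y|}$. Substitution gives
$$W_\nu(u):=\int K(y-u)\,\lambda_\nu(dy)=e^{-cu}A_\nu(e^u).\tag{6}$$

Write $\hat F(t)=\int F(y)e^{-ity}dy$ and $F^\ell(y)=\sum_{j\in\mathbb Z}F(y+j\ell)$. If $F$ is continuous, $0\le F\le K$ and $\hat F(t)=O(t^{-2})$, Poisson summation gives
$$\int F^\ell(y-u)\,\lambda_\nu(dy)=\frac1\ell\sum_{t\in(2\pi/\ell)\mathbb Z}\hat F(t)e^{-itu}M_\nu(t).\tag{7}$$

Let $U=[-R,\Lambda]$, $U_\eta=U\cap(-R+\eta\mathbb Z)$ and $\ell_0=3\Lambda R$. For $u\in U$,
$$0\le\int(K^{\ell_0}-K)(y-u)\,\lambda_\nu(dy)\le9e^{-R}\le5\eta.\tag{8}$$
Indeed, for $|y|\le\Lambda R$ the integrand is at most $2\sum_{j\ge1}e^{-(3j-2)R}\le3e^{-R}$. Elsewhere it is at most $3$, and that region has mass at most $2e^{-R}$.

**Lemma 6 (Nonnegative decomposition).** Let $n=\lceil4R\rceil+2$. We can write $K=K_\infty+\sum_{j=1}^JK_j$ with $J=O(R)$ and $0\le K_\infty\le2\eta$, where each $K_j$ is continuous and nonnegative and
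$$|\hat K_j(t)|\le w_j(1+\sigma_j^2t^2)^{-n/2},\qquad w_j:=4n^2\min(\sigma_j,\sigma_j^2),\tag{9}$$
for some $\sigma_j\in[\eta/(2\sqrt n),\Lambda]$.

*Proof.* Let $g_v$ be the density of $\mathcal N(0,v)$, and put
$$h_v(y)=e^{-c(1-c)v/2}\,g_v\big(y+(\tfrac12-c)v\big)=e^{-(1/2-c)y}e^{-v/8}g_v(y).$$
These functions form a convolution semigroup. The identity $\int_0^\infty e^{-v/8}g_v(y)\,dv=2e^{-|y|/2}$ gives $K=\frac12\int_0^\infty h_v\,dv$. Moreover,
$$|\hat h_v(t)|\le e^{-vt^2/2}\le(1+vt^2/n)^{-n/2}.$$

*The range $v\le1$.* For $1\le j\le\lceil\log_2(1/\eta)\rceil$, the range $v\in(4^{-j},4^{1-j}]$ gives a piece satisfying Eq. 9 with $\sigma^2=4^{-j}/n$. The remaining range lies in $(0,\eta^2]$. It contributes at most $\eta$ pointwise, because $h_v\le(2\pi v)^{-1/2}$.

*The range $v>1$.* This part equals $h_1*K$. We have $K=e_+*e_-$, where $e_+(y)=e^{-(1-c)y}1_{y>0}$ and $e_-(y)=e^{cy}1_{y<0}$. So the part equals $\chi*e_-$, where $\chi=h_1*e_+\ge0$ and $|\hat\chi(t)|\le2e^{-t^2/2}$. For $y>0$,
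$$e_-(-y)=\int_0^\infty e^{-cy}\,\frac{(y/s)^ne^{-y/s}}{(n-1)!\,s}\,ds.$$
For fixed $s$, the integrand has mass at most $n$ and is proportional to a Gamma density with shape $n+1$ and rate $c+1/s$. Its Fourier transform therefore has modulus at most $n(1+t^2/(c+1/s)^2)^{-n/2}$. Split the $s$-integral as follows, and convolve each part of $e_-$ with $\chi$.

- The range $s\le1$ gives a transform bounded by $2ne^{-t^2/2}$. This satisfies Eq. 9 with $\sigma=n^{-1/2}$.
- For $0\le j<\lceil\log_2\Lambda\rceil$, the range $s\in(2^j,2^{j+1}]$ has $c+1/s\le2^{1-j}$. With $\sigma=2^{j-1}$, its transform is at most $4n\sigma(1+\sigma^2t^2)^{-n/2}$, which implies Eq. 9.
- The remaining range lies in $s>\Lambda$. Before convolution it contributes at most $e^{-cy}\,\mathbb P(X\le cy)\le\mathrm Ee^{-X}=2^{-n}$, where $X\sim\mathrm{Gamma}(n,1)$. After convolution it is at most $2^{1-n}\le\eta$.

Let $K_\infty$ be the sum of the two remainders. ∎

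### A.3 Few frequencies control the trade-off curve

Let $t_{\max}=4\sqrt n/\eta$ and $\mathcal G=(\delta/\Lambda)\mathbb Z\cap[0,t_{\max}]$. Then $|\mathcal G|=e^{O(R)}$. Write $\|F\|_\Gamma=\max_{t\in\Gamma}|F(t)|$.

**Lemma 7.** There are $m=O(R^5\omega)$ and an absolute constant $C_1$ with the following property. For every $\nu$ there is $\Gamma\subseteq\mathcal G$, with $0\in\Gamma$ and $|\Gamma|\le m$, such that for all $\nu'$,
$$\|M_{\nu'}-M_\nu\|_\Gamma\le\delta\quad\Longrightarrow\quad T_{\nu'}\le T_\nu+C_1\eta\ \text{ on }[0,1-\alpha].$$

*Proof.* **Choosing periods.** Put $L_j=Jw_j/\eta$. If $L_j\ge\ell_0$, give $K_j$ the period $\ell_j=\ell_0$. Otherwise draw $\ell_j$ from $[L_j,2L_j]$ with density $1/(\ell\log2)$. In the second case, for every $y$,
$$\mathrm E\sum_{i\ge1}K_j(y+i\ell_j)=\int_0^\infty K_j(y+s)\,\frac{\#\{i\ge1:iL_j\le s\le2iL_j\}}{s\log2}\,ds\le\frac{\int_0^\infty K_j(y+s)\,ds}{L_j\log2}.$$
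Negative $i$ are treated in the same way. Since $\int K_j\le w_j$, we get $\mathrm E(K_j^{\ell_j}-K_j)(y)\le\eta/(J\log2)$.

Fix $u\in U_\eta$. By Markov's inequality, with probability at least $\frac12$ the random periods add at most $3\eta$ to the integral against $\lambda_\nu$. By Eq. 8, the pieces with period $\ell_0$ together add at most $5\eta$. On this event,
$$\sum_j\int K_j^{\ell_j}(y-u)\,\lambda_\nu(dy)\le W_\nu(u)+8\eta.\tag{10}$$
We have $|U_\eta|=e^{O(R)}$. Independent repetition and a union bound therefore give $O(R)$ tuples $(\ell_1,\dots,\ell_J)$ such that each $u\in U_\eta$ satisfies Eq. 10 for at least one tuple.

**Counting frequencies.** For each tuple and each $j$, take the multiples of $2\pi/\ell_j$ in $[0,2/\sigma_j]$ and round them down to $\mathcal G$. Let $\Gamma$ be the resulting set. Since $\ell_j\le2\min(\ell_0,L_j)$,
$$\frac{\ell_j}{\sigma_j}\le2\min\Big\{\frac{\sqrt{\ell_0L_j}}{\sigma_j},\frac{L_j}{\sigma_j}\Big\}=O\Big(\min\Big\{R^2\sqrt{\frac\Lambda\eta},\frac{R^3}\eta\Big\}\Big).$$
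Summing over $O(R^2)$ periods gives $|\Gamma|=O(R^5\omega)$.

**Comparing the measures.** Suppose $\|M_{\nu'}-M_\nu\|_\Gamma\le\delta$. By the Lipschitz bound, the transforms differ by at most $5\delta$ at the unrounded frequencies and their negatives. Every chosen period satisfies
$$\frac{w_j}{\ell_j}\sum_{t\in(2\pi/\ell_j)\mathbb Z}\frac1{1+\sigma_j^2t^2}\le\frac{w_j}{\ell_j}+\frac{w_j}{2\sigma_j}\le6n^2.$$
For $|t|>2/\sigma_j$ we have $1+\sigma_j^2t^2>5$. Eqs. 7 and 9 now give
$$\sum_j\Big|\int K_j^{\ell_j}(y-u)\,(\lambda_{\nu'}-\lambda_\nu)(dy)\Big|\le6n^2J\big(5\delta+2\cdot5^{-(n-2)/2}\big)=O(R^3e^{-2R})=O(\eta).$$
The pieces are nonnegative, so $K\le2\eta+\sum_jK_j^{\ell_j}$ pointwise. Together with Eq. 10, this yields $W_{\nu'}\le W_\nu+O(\eta)$ on $U_\eta$. The bound extends to $U$ because $K$ is $1$-Lipschitz.

On $U$ we have $e^{cu}\le e$. Hence Eq. 6 gives $A_{\nu'}(\beta)\le A_\nu(\beta)+O(\eta)$ for $\beta\in[e^{-R},1/\alpha]$. For smaller $\beta$, use $A_{\nu'}(\beta)\le\beta\le\eta$. Eq. 2 completes the proof. ∎

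### A.4 Searching over perturbations

**Lemma 8.** Let $\Gamma\subseteq\mathcal G$ with $0\in\Gamma$ and $|\Gamma|\le m$. One can compute $Z_\Gamma\subseteq\mathcal A$ of size $2^{O(mR)}$ such that every $x'\in\mathcal A$ has some $z\in Z_\Gamma$ with
$$\mathrm{cost}(z)\le\mathrm{cost}(x'),\qquad\|M_z-M_{x'}\|_\Gamma\le\delta.$$
For product measures the time is $N(De^R)^{O(m)}$, where $D=1+\lceil\log_2d\rceil$. For Markov measures it is $N^2(dke^R)^{O(km)}$.

*Proof.* To *trim* a list means to group its elements by a signature and keep a cheapest element of each group. It suffices to reach error $\delta/2$. A final trimming, by the grid squares of side $\delta/4$ containing the values $M_z(t)$ for $t\in\Gamma$, then gives the stated size.

**Product measures.** For an assignment $z$ to a block of coordinates, $M_z$ is the product of the coordinate transforms. Put $H_z=1-M_z(0)$, so that $|M_z(t)|\le1-H_z$. We first show
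$$|1-M_z(t)|\le2\Lambda(1+t^2)H_z.\tag{11}$$
Let $s=1-c+it$ and $f_s(r)=1-s+sr-r^s$. Then $f_s(1)=f_s'(1)=0$, and
$$|f_s''|=\frac{|s(1-s)|}{c(1-c)}f''_{1-c}\le2\Lambda(1+t^2)f''_{1-c}.$$
Taylor's formula gives the same inequality between $|f_s|$ and $f_{1-c}$. Now $1-M_z(t)=\int pf_s(q/p)$, with the integrand extended by continuity to $pq=0$. This proves Eq. 11.

Put $\gamma=\delta/(8D)$. Let $\sigma(z)$ be the least number $2^j/d$, with integer $j\ge0$, that is at least $H_z$. The signature of $z$ consists of $\sigma(z)$ and the grid squares of side $\gamma\sigma(z)/4$ containing $1-M_z(t)$ for $t\in\Gamma$. By Eq. 11 there are $Q=(De^R)^{O(m)}$ signatures. Since $\sigma(z)\le2H_z+1/d$, equal signatures imply
$$\|M_z-M_{z'}\|_\Gamma\le\gamma(H_z+1/d).\tag{12}$$

Arrange the coordinates in a balanced binary tree with $D$ levels. At leaf $i$, trim $\mathcal A_i$. At an internal node, concatenate all pairs from the two child lists and trim. This takes time $NQ^{O(1)}$.

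Let $E_j=(1+\gamma)^j-1$. Consider a node with block $I$ whose subtree has at most $j$ levels. We claim that every assignment $o$ to $I$ has a retained $z$ of no greater cost with
$$\|M_z-M_o\|_\Gamma\le E_j(H_o+|I|/d).$$
For leaves this is Eq. 12. For the inductive step, write $o=(o_1,o_2)$ and concatenate the retained approximations into $z=(z_1,z_2)$. On $\Gamma$,
$$|M_z-M_o|\le|M_{z_1}-M_{o_1}|+(1-H_{o_1})|M_{z_2}-M_{o_2}|\le E_{j-1}(H_o+|I|/d),$$
because $H_o=H_{o_1}+(1-H_{o_1})H_{o_2}$. Taking $t=0$ shows that $H_z+1/d\le(1+E_{j-1})(H_o+|I|/d)$. By Eq. 12, trimming raises the coefficient to at most $E_{j-1}+\gamma(1+E_{j-1})=E_j$. This proves the claim. At the root the error is at most $2E_D\le4\gamma D=\delta/2$.

**Markov measures.** For a prefix $z=(z_1,\dots,z_i)$, define $v_z(t)\in\mathbb C^k$ by summing $p^{c-it}q^{1-c+it}$ over the length-$i$ state paths with each given last state. Then $\|v_z(t)\|_1\le1$, and for $i=d$ the entries sum to $M_z(t)$.

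Appending $z_{i+1}$ multiplies this row vector by a matrix depending only on $i$, $t$ and $(z_i,z_{i+1})$. By Hölder's inequality, the rows of that matrix have $\ell_1$ norm at most $1$. So the multiplication does not increase $\ell_1$ distances.

Process the coordinates in order and trim after each step. The signature consists of $z_i$ and the grid squares of side $\delta/(4dk)$ containing the entries of $v_z(t)$ for $t\in\Gamma$. By induction, every length-$i$ prefix has a retained prefix with the same last letter, no greater cost, and $\ell_1$ error at most $i\delta/(2d)$ at each frequency. There are $|\mathcal A_i|(dk/\delta)^{O(km)}$ signatures, which gives the stated time.

In both cases the grid sizes leave a constant factor of slack. All multiplications are nonexpansive, so absolute numerical accuracy $(\delta/(dk))^{O(1)}$ suffices, with $k=1$ for products. ∎

### A.5 Proofs of Theorem 2 and Corollary 3

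*Proof of Theorem 2.* Let $Z$ be the union of the sets $Z_\Gamma$ over all $2^{O(mR)}$ admissible $\Gamma$. By Lemmas 7 and 8, every $x'$ has some $z\in Z$ of no greater cost with $T_z\le T_{x'}+C_1\eta$ on $[0,1-\alpha]$.

It remains to evaluate $T_z$. Let $\widetilde W_z(u)$ be the right side of Eq. 7 for $F=K$ and $\ell=\ell_0$, truncated to $|t|\le1/\eta$. We have
$$|\hat K(t)|=\frac1{|c-it|\,|1-c+it|}\le t^{-2}.$$
Together with Eq. 8, this gives $|\widetilde W_z-W_z|=O(\eta)$ on $U$. Define
$$\widetilde T_z(\theta)=\max\Big\{0,\ \max_{u\in U_\eta}\big[e^{cu}\widetilde W_z(u)-e^u(1-\theta)\big]\Big\}.$$
Eq. 2 gives $\widetilde T_z\le T_z+O(\eta)$.

For the reverse bound, fix $\theta\le1-\alpha$ and let $\beta\le1/\alpha$ attain Eq. 2. If $\beta<e^{-R}$, then $T_z(\theta)\le\eta$. Otherwise round $\log\beta$ down to $u\in U_\eta$. Concavity gives $A_z(e^u)\ge e^{-\eta}A_z(\beta)\ge A_z(\beta)-\eta$, and the penalty term does not increase. Hence $|\widetilde T_z-T_z|\le C_2\eta$ on $[0,1-\alpha]$ for an absolute constant $C_2$.

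Set $G_z=\widetilde T_z-(C_1+C_2)\eta$. Then (i) holds, and (ii) holds with error $(C_1+2C_2)\eta$. Dividing $\eta$ by this constant at the outset gives (ii) as stated. The bounds on $\widehat V$ follow from Eq. 3.

Each $G_z$ takes time $dk^2e^{O(R)}$ to compute. Finally, apply $D^a\le(a/\xi')^ae^{\xi'D}$ with $a=O(m)$ and $\xi'=\xi\log2$. Since $\log m=O(R)$, this gives $D^{O(m)}\le d^\xi2^{O_\xi(mR)}$, and the running times follow. ∎

*Proof of Corollary 3.* (a) By data processing, a randomized event of $\rho$-probability $\alpha$ has $\nu$-probability at most $(\Delta+\log2)/\Lambda\le\eta$. Thus $T_\nu(1-\alpha)\ge1-\eta$, and capping $S$ lowers Eq. 3 by at most $\eta$.

(b) This follows from the inequality $\mathbb P(\|\widehat S-S\|_\infty>\kappa)\le2e^{-2n\kappa^2}$, where $S$ is the true survival function (Massart, 1990).

(c) Round each $x_i'-x_i$ toward zero to a multiple of $\eta/(Bd)$. This preserves feasibility and moves $\mu(x')$ by at most $\eta/2$ in total variation. Hence $T_{x'}$ moves by at most $\eta/2$. Subtract $\eta/2$ from Eq. 4. ∎

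### A.6 Proof of Proposition 4

(a) For $\theta<1$, put $\beta=1/(4(1-\theta))$. We claim that $T_\nu(\theta)\le A_\nu(\beta)$. Multipliers below $\beta$ give at most $A_\nu(\beta)$ in Eq. 2. For a multiplier $y\beta$ with $y>1$, concavity gives
$$A_\nu(y\beta)-A_\nu(\beta)\le1-1/y\le y/4=y\beta(1-\theta),$$
which proves the claim.

Let $\beta_\tau=1/(4(1-S(\tau)))$, with $A_\nu(\infty)=1$, and define the convex function
$$f(r)=\int_0^1\big[(r-\beta_\tau)_+-(1-\beta_\tau)_+\big]\,d\tau.$$
Then $D_f(\nu\|\rho)$ is a constant minus $\int_0^1A_\nu(\beta_\tau)\,d\tau$. By the claim and Eq. 3, this integral is at least $V$ on $\mathcal D$. It is therefore at least $V$ on the smallest $f$-ball containing $\mathcal D$. Every $\nu$ in that ball satisfies $\nu(\phi>\tau)\ge A_\nu(\beta_\tau)-\frac14$, by Eq. 2 when $S(\tau)<1$ and by absolute continuity otherwise. Integrating over $\tau$ proves (a).

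(b) Let $\rho=\mathrm{Unif}[0,1]$ and $\mathcal D=\{\rho,\nu_1,\nu_2\}$, where
$$\nu_1=(1-a)\rho+a\,\mathrm{Unif}[0,b^2],\qquad\nu_2=\mathrm{Unif}[0,b].$$
At $\theta=1-ab$ we have $T_{\nu_1}(\theta)=(1-a)(1-ab)$ and $T_{\nu_2}(\theta)=1-a$. This gives the stated value of $V$ for $S\equiv\theta$.

Let $r_1,r_2$ be the densities of $\nu_1,\nu_2$. Let $\nu^*$ have density $r_1(2y)$ on $[0,\frac12]$ and $r_2(2y-1)$ on $(\frac12,1]$. For every $f$,
$$D_f(\nu^*\|\rho)=\tfrac12D_f(\nu_1\|\rho)+\tfrac12D_f(\nu_2\|\rho),$$
so $\nu^*$ belongs to every $\mathcal D_{\mathcal F}\supseteq\mathcal D$. The set
$$E=[0,b^2/2]\cup(\tfrac12,\tfrac12+ab-b^2/2]$$
has $\rho(E)=ab$ and $\nu^*(E)\ge\frac32a-\frac12b$. Take $\phi=1-1_E$. ∎

### A.7 Proof of Theorem 5

We use two known results.

- Under ETH, 3-SAT with $r$ clauses cannot be solved in time $2^{o(r)}$ (Impagliazzo et al., 2001).
- There is a rational $\delta_0\in(0,1)$ and a polynomial-time map from such formulas to loopless multigraphs with $n\le r\,\mathrm{polylog}\,r$ edges, such that estimating the maximum cut within $\delta_0n/2$ decides satisfiability. This combines the quasilinear PCP of Dinur (2007) with the linear-size reductions of Papadimitriou & Yannakakis (1991).

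**Construction.** Number the edges $e=1,\dots,n$ and orient them arbitrarily. Put
$$h=\frac{\delta_0}{100\lceil n^{(1-\kappa)/(1+\kappa)}\rceil},\quad b=1+10h,\quad B=b^{11n},\quad w=\frac1{6n},\quad(s_1,s_2,s_3)=(-1,-1,2).$$
There is one coordinate per vertex and one extra coordinate. Let $x=0$ and $\mathcal A_i=\{-1,0,1\}$, with $\ell_\infty$ radius $1$. Each coordinate law is proportional to the following weights, where $j\in\{1,2,3\}$.

| Coordinate | Outcome | Weight at input $0$ | Weight at input $a=\pm1$ |
|---|---|---|---|
| any | $\bot$ | $1$ | $1$ |
| tail of $e$ | $(e,j)$ | $wb^{-(4n+e)}$ | $w(1+has_j)$ |
| head of $e$ | $(e,j)$ | $wb^{-(7n-e)}$ | $w(1-has_j)$ |
| extra | $*$ | $1/B$ | $1$ |

The instance has bit length polynomial in $n$. Setting an input coordinate to $0$ amounts to resampling that coordinate from $\rho$, which cannot decrease $T$. So it suffices to consider $a\in\{\pm1\}^d$.

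Let $P(y)$ and $Q_a(y)$ be the products of the weights of a joint outcome $y$ at inputs $0$ and $a$. Let $Z_0$ and $Z_1$ be their totals. Since $\sum_js_j=0$, the total $Z_1$ does not depend on $a$, and $Z_0\le Z_1\le2\exp(1)$. Put $F_a=Q_a/P$.

**Locating the threshold.** Call a coordinate *active* if its outcome is not $\bot$. Assign exponent $4n+e$ to a tail outcome, $7n-e$ to a head outcome, and $11n$ to $*$. Call $y$ *low*, *critical* or *high* according as its total exponent is below, equal to or above $11n$. The critical outcomes are the one in which only the extra coordinate is active, and the $9n$ outcomes in which only the two ends of one edge are active and both show that edge.

For every $a$, we have $F_a<B$ on low outcomes and $F_a>B$ on high outcomes. To see this, note that each active vertex contributes a factor of at least $b^{4n}$. This settles all outcomes with three or more active vertices. With at most two active vertices, $F_a$ differs from $b$ raised to the total exponent by a factor in $[(1-2h)^2,(1+2h)^2]\subset(1/b,b)$.

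Take the constant profile
$$S\equiv\theta:=\frac{P(\text{low})+1/(2B)}{Z_0}.$$
Low outcomes have at most two active coordinates, so $\theta$ is computable in polynomial time. The critical edge outcomes have total $P$-weight $9nw^2/B\le1/(4B)$. The remaining critical outcome has weight $1/B$ and $F_a=B$. Therefore
$$\rho(F_a<B)\le\theta\le\rho(F_a\le B),$$
and the Neyman–Pearson lemma gives
$$Z_1T_a(\theta)=BZ_0\theta-\sum_y\big(BP(y)-Q_a(y)\big)_+.\tag{13}$$
Also $1-\theta\ge1/(2BZ_0)\ge1/(12B)$, so we may take $\Lambda=3+110nh$.

**Recovering the cut.** High outcomes contribute nothing to the sum in Eq. 13. Low outcomes contribute a computable amount independent of $a$, because $\sum_js_j=0$. An edge from $u$ to $v$ contributes
$$w^2\sum_{i,j}\big(1-(1+ha_us_i)(1-ha_vs_j)\big)_+.$$
The inner sum equals $6h+4h^2$ if $a_u=a_v$. It equals $8h-4h^2$ if $(a_u,a_v)=(1,-1)$, and $8h+4h^2$ if $(a_u,a_v)=(-1,1)$. Thus, for a computable $C_0$,
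$$T_a(\theta)=C_0-\frac{2w^2h}{Z_1}\big(\mathrm{cut}(a)+\mathrm{err}(a)\big),\qquad|\mathrm{err}(a)|\le2hn\le\frac{\delta_0n}{50}.$$
The coefficient $2w^2h/Z_1$ is at least $h/(100n^2)$. Approximating $V=\min_aT_a(\theta)$ within $\eta=\delta_0h/(400n)$ therefore determines the maximum cut within $\delta_0n/4+\delta_0n/50<\delta_0n/2$.

Finally, $\eta=\Theta(n^{-2/(1+\kappa)})$ and $\Lambda=O(n^{2\kappa/(1+\kappa)})=O(\eta^{-\kappa})$. An algorithm with the stated running time would decide satisfiability in time $2^{O(n^{1-\gamma}\log n)}=2^{o(r)}$, contradicting ETH. ∎
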